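# Sharp Dimension Thresholds for Efficient Estimation in Well-Conditioned Common Reducing Subspace Models

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Wang, Zhang and Li (2019) proved the efficiency gain of the common reducing subspace estimator for a fixed dimension $p$. We determine how fast $p$ may grow with the total Wishart degrees of freedom $N$. We assume a bounded number of groups of comparable size, eigenvalues bounded above and below, and a subspace of known dimension $u$ that is minimal by a fixed margin. For large $p$ and $N$, the minimax excess of the scaled mean squared error over their efficiency bound, in the worst direction, has order $\min(1,p/N)$. A bias-corrected estimator attains the bound whenever $p=o(N)$, for every $u$. When $p/N$ is below a small constant, the worst-case excess of maximum likelihood has order $u(p-u)(u+p^3/N^2)/N$. For fixed $u$, maximum likelihood is therefore uniformly efficient exactly when $p=o(N^{3/4})$.

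**KEY WORDS:** Bias correction; Envelope models; High-dimensional inference; Minimax risk; Network analysis; Reducing subspace.

## 1. Introduction

This article concerns the estimation of covariance and precision matrices, and their differences, for populations that differ only on a common reducing subspace. Wang, Zhang and Li (2019) introduced this model for brain connectivity data. Their Theorem 1 fixes the dimension $p$ and shows that the maximum likelihood estimator is asymptotically normal, with a covariance $U$ no larger than that of the sample means. Connectivity networks are large, however, and they left high-dimensional inference open.

We determine the dimensions in which $U$ can be attained. The subspace dimension $u$ is known but arbitrary, and the parameters obey the conditioning bounds of Section 2.2. No sparsity is required, and the eigenvalues inside and outside the subspace may interlace or coincide. First, for Wishart data with $N$ total degrees of freedom, we construct an estimator that attains $U$ whenever $p=o(N)$. It has finite-sample risk and normal approximation bounds, and it gives tests for contrasts whose variance is not too small. Second, we show that no estimator improves the order of its worst-case excess risk. Third, we find the exact order of that excess for maximum likelihood. The resulting threshold is $p=o(N^{3/4})$ for fixed $u$, and $p=o(N^{1/3})$ when $u$ and $p-u$ are comparable. Finally, we extend the risk bound beyond Wishart data, under variance and tail conditions.

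The model builds on the envelopes of Cook, Li and Chiaromonte (2010), and is related to the models of Cook and Forzani (2008) and Franks and Hoff (2019). Agterberg (2026) gives optimal high-dimensional results for a subspace shared by low-rank matrices in Wigner noise. That model has no unknown full-rank common component, and its target is the subspace itself.

The closest methods come from the estimation of smooth functionals. Koltchinskii and Zhilova (2021) and Koltchinskii (2022) obtain efficiency for functionals of a normal covariance matrix when the dimension, or effective rank, is at most $N^a$ with $a<1$. Chang and Kuchibhotla (2026) treat infinitely differentiable functionals, including bilinear forms of a precision matrix, under dimension conditions with logarithmic factors. Koltchinskii, Löffler and Nickl (2020) reach effective rank $o(N)$ for linear forms of a simple eigenvector. Our correction is a generalized jackknife (Schucany, Gray and Owen, 1971), as is that of Koltchinskii (2022), and it resembles simulation-extrapolation (Cook and Stefanski, 1994). We let its order grow, and control its variance using U-statistic orthogonality (Hoeffding, 1948) and the complex Gaussian norm of Bargmann (1961). This loses no logarithm and covers all linear functionals of bounded Frobenius norm.

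## 2. Model

### 2.1 *Preparations*

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm, and $[A,B]=AB-BA$. Let $\mathbb H$ be the space of $K$-tuples of real symmetric $p\times p$ matrices, with
$$\langle B,z\rangle=\sum_k\operatorname{tr}(B_kz_k),\qquad |B|^2=\sum_k|B_k|^2,\qquad \|B\|=\max_k\|B_k\|.$$
Its complexification is $\mathbb H_{\mathbb C}$, and transposes are never conjugated. Matrix products act on tuples componentwise.

### 2.2 *Common reducing subspace model*

We observe independent $D_{ik}\sim W_p(\Delta_k/d,d)$, for $i\le n_k$ and $k\le K$, where $K\ge2$ and $d$ is a positive integer. Put $N_k=n_kd$, $N=\sum_kN_k$ and $\pi_k=N_k/N$. A bar denotes the $\pi$-weighted average over groups. The tuple $S$ of group means estimates $h=(\Delta_1,\dots,\Delta_K)$. The model is
$$\Delta_k=\Gamma\Omega_k\Gamma^T+\Gamma_0\Omega_0\Gamma_0^T,\tag{1}$$
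where $(\Gamma,\Gamma_0)$ is orthogonal and $\Gamma$ has $u$ columns, $1\le u\le p-1$. Let $\mathcal S=\operatorname{span}(\Gamma)$, $P=\Gamma\Gamma^T$, $Q=I-P$, $\Phi_k=\Delta_k^{-1}$ and $\phi=(\Phi_1,\dots,\Phi_K)$. Choose the columns $v_i$ of $\Gamma_0$ so that $\Omega_0=\operatorname{diag}(\lambda_i)$. Superscripts $11$, $21$ and $22$ denote blocks in the basis $(\Gamma,\Gamma_0)$.

Wang et al. require $u$ to be minimal. We quantify this by
$$\delta(h)^2=\min_{\lambda\in\mathbb R,\ |x|=1}\ \sum_k\pi_k|(\Omega_k-\lambda I)x|^2,$$
an analogue of the distance to uncontrollability of Eising (1984).

**PROPOSITION 1:** *The dimension $u$ in (1) is minimal if and only if $\delta(h)>0$.*

Fix $M$ and assume throughout that every $\pi_k\ge1/M$, so that $2\le K\le M$. Define
$$\Theta(M)=\{h\text{ satisfying (1)}:\ M^{-1}I\le\Delta_k\le MI\text{ for all }k,\ \ \delta(h)\ge1/M\}.$$
Every fixed parameter with minimal $u$ belongs to such a class. The positive constants $c,C,c_0,p_0,r$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $M$.

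### 2.3 *The efficiency bound*

The covariance operator $V=N\operatorname{cov}(S)$ is given by $(VB)_k=2\Delta_kB_k\Delta_k/\pi_k$. The tangent space $\mathcal T$ of (1) consists of tuples with arbitrary $11$ blocks, a common $22$ block, and $21$ blocks $X\Omega_k-\Omega_0X$ for some $X$. Let $\Pi$ be the projection onto $\mathcal T$ in the $V^{-1}$ inner product, and put
$$U=\Pi V\Pi^*\le V,\qquad \sigma^2(B)=\sigma_h^2(B)=\langle B,UB\rangle.$$
In half-vectorized coordinates, $U/d$ and $V/d$ are the matrices in Theorem 1 of Wang et al.

**PROPOSITION 2:** *For $h\in\Theta(M)$, let $G(\lambda)=\sum_k\pi_k(\lambda\Omega_k^{-1}+\lambda^{-1}\Omega_k-2I)$ and $a_i=\sum_k(\Omega_k-\lambda_iI)\Gamma^TB_kv_i$. Then*
$$\sigma^2(B)=\sum_k\frac2{\pi_k}\operatorname{tr}\{(B_k^{11}\Omega_k)^2\}+2\operatorname{tr}\Big\{\Big(\sum_kB_k^{22}\Omega_0\Big)^2\Big\}+4\sum_ia_i^TG(\lambda_i)^{-1}a_i.$$

We measure an estimator $\check h$ by its excess risk
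$$\mathcal E(\check h,h)=\sup_{|B|=1}\big\{N\,\mathbb E_h\langle B,\check h-h\rangle^2-\sigma_h^2(B)\big\}.$$
This is nonnegative because $U$ is singular, and it has order one for the sample means. We call $\check h$ uniformly efficient if $\sup_{h\in\Theta(M)}\mathcal E(\check h,h)\to0$.

## 3. Estimation

### 3.1 *Maximum likelihood estimation*

The estimator $\hat h=\hat h(S)$ of Wang et al. has components $\hat\Delta_k=\hat PS_k\hat P+\hat Q\bar S\hat Q$. Here $\hat P=\hat\Gamma\hat\Gamma^T$, $\hat Q=I-\hat P$, and $\hat\Gamma$ is any measurably chosen global minimizer of
$$\log\det(\Gamma^T\bar S^{-1}\Gamma)+\sum_k\pi_k\log\det(\Gamma^TS_k\Gamma),\qquad\Gamma^T\Gamma=I_u.$$
Let $\hat\phi$ be the componentwise inverse of $\hat h$. Although the objective is nonconvex, its global solution is analytic on a ball whose radius depends on neither $p$ nor $u$.

**PROPOSITION 3:** *For each $h\in\Theta(M)$ there is a holomorphic map $F$ on $\{z\in\mathbb H_{\mathbb C}:\|z\|<r\}$ with the following properties. For real $z$, $F(z)$ is the unique maximum likelihood estimate at $S=h+z$. Moreover,*
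$$F(0)=h,\qquad DF(0)=\Pi,\qquad\|F(z)\|\le C,\qquad|DF(z)E|\le C|E|\quad(E\in\mathbb H_{\mathbb C}).$$
*The componentwise inverse of $F$ satisfies the same two bounds.*

### 3.2 *Bias correction*

Suppose $p\le c_0N$ with $c_0$ small. Write $S_k=T_k^TT_k$ for the Cholesky factorization. For $\tau\in[2,3]$, set
$$S_k^{(\tau)}=\tau\,T_k^T\mathsf B_kT_k,\qquad \mathsf B_k\sim\operatorname{Beta}_p\Big(\frac{N_k}{2\tau},\ \frac{N_k}2-\frac{N_k}{2\tau}\Big),$$
where the matrix beta variables are independent of each other and of $S$. The Wishart–beta decomposition (Muirhead, 1982, Theorem 3.3.1) gives $S_k^{(\tau)}\sim W_p(\tau\Delta_k/N_k,N_k/\tau)$. Thus the mean is unchanged and the covariance is multiplied by $\tau$.

We extrapolate to $\tau=0$. Define
$$m=\Big\lceil\frac{8\log N}{\log(N/p)}\Big\rceil,\qquad\tau_l=2+\frac lm,\qquad w_l=\prod_{0\le i\le m,\ i\ne l}\frac{\tau_i}{\tau_i-\tau_l},$$
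$$\tilde h=\sum_{l=0}^mw_l\,\mathbb E\{\hat h(S^{(\tau_l)})\mid S\}.\tag{2}$$
Define $\tilde\phi$ from $\hat\phi$ in the same way. The conditional expectations involve only the beta variables and can be simulated. The weights are large, and we make no claim about numerical performance.

## 4. Theory

We begin with the corrected estimator. Call $B$ a contrast if $\sum_kB_k=0$, and put
$$e(B)=\begin{cases}(p|BP|^2+u|B|^2)/N&\text{if $B$ is a contrast},\\ p|B|^2/N&\text{otherwise}.\end{cases}$$

**THEOREM 1:** *Suppose $h\in\Theta(M)$ and $p\le c_0N$. For every $B\in\mathbb H$ the following hold.*

*(a) $|\mathbb E\tilde h-h|\le CN^{-3/2}$.*

*(b) $N\,\mathbb E\langle B,\tilde h-h-\Pi(S-h)\rangle^2\le Ce(B)$, and*
$$\big|N\,\mathbb E\langle B,\tilde h-h\rangle^2-\sigma^2(B)\big|\le Ce(B).$$

*(c) If $\sigma(B)>0$, the Kolmogorov distance between the law of $\sqrt N\langle B,\tilde h-h\rangle/\sigma(B)$ and the standard normal law is at most $C\{e(B)/\sigma^2(B)\}^{1/3}$.*

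*(d) Along any sequence with $e(B)/\sigma^2(B)\to0$, we have $\sigma_{\hat h}(B)/\sigma_h(B)\to1$ in probability.*

*The same statements hold for $\tilde\phi-\phi$, with linear term $-\phi\{\Pi(S-h)\}\phi$, standard deviation $\sigma_h(\phi B\phi)$, and estimated standard deviation $\sigma_{\hat h}(\hat\phi B\hat\phi)$.*

The whole efficiency gain therefore survives when $p=o(N)$. Parts (c) and (d) also give tests for network differences. Suppose the singular values of $\Omega_j-\Omega_k$ are at least $1/M$. By Proposition 2, entry $(a,b)$ of $\Delta_j-\Delta_k$, or of $\Phi_j-\Phi_k$, has efficient variance of order $P_{aa}+P_{bb}$. Its Wald interval and test are asymptotically valid if
$$p/N\to0,\qquad (P_{aa}+P_{bb})N/u\to\infty.$$
The average of $P_{aa}$ is $u/p$, so this covers every link with an endpoint of at least average leverage.

The next result shows that the order $p/N$ cannot be improved near any parameter value.

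**THEOREM 2:** *Suppose $\min(p,N)\ge p_0$. For every $h\in\Theta(M)$ and every estimator $\check h$,*
$$\sup\{\mathcal E(\check h,h'):h'\in\Theta(2M),\ |h'-h|\le N^{-1/4}\}\ge c\min(1,p/N).$$
*Moreover,*
$$\inf_{\check h}\sup_{h\in\Theta(M)}\mathcal E(\check h,h)\asymp\min(1,p/N).$$

We next turn to the uncorrected estimator. Put
$$\kappa=\frac{u(p-u)}N\Big(u+\frac{p^3}{N^2}\Big).$$
Let $h^*$ have $\Delta_1=I+P$ and $\Delta_k=I$ for $k\ge2$. It belongs to $\Theta(M)$, since $\delta(h^*)^2=\pi_1(1-\pi_1)$.

**THEOREM 3:** *Suppose $p\le c_0N$.*

*(a) For $h\in\Theta(M)$, parts (b) and (c) of Theorem 1 hold for $\hat h$, with $\kappa|B|^2$ in place of $e(B)$.*

*(b) If $p\ge p_0$, then $\sup_{h\in\Theta(M)}\mathcal E(\hat h,h)\asymp\kappa$.*

*(c) If $h=h^*$ and $u\le p/2$, then*
$$\mathbb E\operatorname{tr}\{P(\Delta_1-\hat\Delta_1)\}=\frac{10(1-\pi_1)}{\pi_1^2}\,\frac{u(p-u)^2}{N^2}\Big\{1+O\Big(\frac up+\sqrt{\frac pN}+\frac{\sqrt{uN}}p\Big)\Big\}.$$

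For fixed $p$, part (a) recovers the limit theorem of Wang et al. For $p,N\to\infty$, Theorems 1–3 give the following necessary and sufficient conditions for uniform efficiency.

| Subspace dimension | Maximum likelihood | Best estimator, attained by (2) |
|---|---|---|
| $u$ fixed | $p=o(N^{3/4})$ | $p=o(N)$ |
| $p-u$ fixed | $p=o(N^{1/2})$ | $p=o(N)$ |
| $u\asymp p-u$ | $p=o(N^{1/3})$ | $p=o(N)$ |

The exponent $3/4$ arises because the bias of order $p/N$ cancels inside $\mathcal S$. This reflects the classical geometry of likelihood bias in curved exponential families (Amari, 1985). Part (c) shows that the next term does not cancel.

Lastly, we drop the Wishart assumption. Let $s_{kl}=n_k-l\lfloor n_k/(2m)\rfloor$ and $w_{kl}=\prod_{i\ne l}s_{kl}/(s_{kl}-s_{ki})$, for $0\le i,l\le m$. Let $\hat h_{l_1\cdots l_K}$ be the average of $\hat h$ over all subsamples with group sizes $s_{kl_k}$. Here we set $\hat h(S')=S'$ if some $S'_k$ is not positive definite. Define
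$$\tilde h_{\rm sub}=\sum_{l_1,\dots,l_K}\Big(\prod_kw_{kl_k}\Big)\hat h_{l_1\cdots l_K}.$$

**THEOREM 4:** *Let the $D_{ik}$ be independent symmetric matrices, identically distributed within groups, with means $h\in\Theta(M)$. Suppose that, for all symmetric $A$, unit $v$ and $|t|\le d/M$,*
$$\operatorname{var}\operatorname{tr}(AD_{ik})\le M|A|^2/d,\qquad\log\mathbb E\exp\{tv^T(D_{ik}-\Delta_k)v\}\le Mt^2/d.$$
*If $p\le c_0N$ and $\min_kn_k\ge2m$, then parts (a) and (b) of Theorem 1 hold for $\tilde h_{\rm sub}$, with $U$ replaced by $N\Pi\operatorname{cov}(S)\Pi^*$.*

Up to scaling, this is the sandwich covariance in Theorem 3 of Wang et al.

## Supplementary Materials

### A1. Standard tools

The constant $c_0$ is chosen last. Since $p\ge2$, making it small also makes $N$ large. In the Wishart case we write $S_k=N_k^{-1}\sum_{i\le N_k}x_{ik}x_{ik}^T$ with independent $x_{ik}\sim N(0,\Delta_k)$, and put $\xi_{ik}=x_{ik}x_{ik}^T-\Delta_k$. When $z$ is random, it denotes $S-h$ unless stated otherwise.

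*Concentration.* Bernstein's inequality on a $1/4$-net of the sphere shows that $z=S-h$ and $z=S^{(\tau)}-h$ satisfy
$$\Pr\big[\|z\|>C\{\sqrt{(p+t)/N}+(p+t)/N\}\big]\le e^{-t}.$$
For $p\le c_0N$ it follows that
$$(\mathbb E\|z\|^j)^{1/j}\le C\sqrt{p/N}\quad(j\le40p),\qquad\Pr(\|z\|>r/4)\le e^{-cN}.\tag{3}$$
Let $Z\in\mathbb H_{\mathbb C}$ have independent standard complex normal coordinates in an orthonormal basis of $\mathbb H$. The same net argument gives $(\mathbb E\|Z\|^j)^{1/j}\le C\sqrt p$ for $j\le40p$. Also $\mathbb E\|(S_k^{(\tau)})^{-1}\|^4\le Cp^4$, because the diagonal entries of this inverse are scaled inverse chi-squared variables.

*Cauchy's estimate.* Write $g^{[j]}$ for the homogeneous part of degree $j$ of a holomorphic map $g$. If $g$ is bounded by $a$, in any norm, on $\|z\|<r$, then $g^{[j]}(z)$ is bounded in that norm by $a(\|z\|/r)^j$. For $f=\langle B,F\rangle$, Proposition 3 thus gives
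$$|\nabla f^{[j]}(z)|\le C|B|(\|z\|/r)^{j-1}.\tag{4}$$

*Gaussian inequalities.* The gradient of $g(z)$ with respect to $x_{ik}$ is $2N_k^{-1}\nabla_kg(z)x_{ik}$. The Gaussian Poincaré inequality and integration by parts therefore give
$$\operatorname{var}g(z)\le\frac CN\mathbb E\{\|S\|\,|\nabla g(z)|^2\},\qquad
\operatorname{cov}\{\operatorname{tr}(Az_k),g(z)\}=\frac2{N_k}\mathbb E\operatorname{tr}\{A\Delta_k\nabla_kg(z)S_k\},\tag{5}$$
for symmetric $A$ and polynomial or Lipschitz $g$. A polynomial $g$ of degree $j$ in Gaussian variables satisfies $(\mathbb E|g|^4)^{1/2}\le3^j\,\mathbb E|g|^2$ (hypercontractivity; Janson, 1997, Chapter 5).

### A2. Proofs of the propositions

*Proof of Proposition 1.* We have $\delta(h)=0$ exactly when $\mathcal S$ contains a vector $x\ne0$ with $\Delta_kx=\lambda x$ for all $k$ and some $\lambda$. Such a vector can be removed from $\mathcal S$. Conversely, suppose a subspace of smaller dimension satisfies (1). Its orthogonal complement has dimension greater than $p-u$ and is spanned by common eigenvectors of this kind. One of them has a nonzero projection onto $\mathcal S$, and this projection is again such an eigenvector. ∎

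*Proof of Proposition 3.* **Step 1: a local solution.** Work in the basis $(\Gamma,\Gamma_0)$. For a complex $(p-u)\times u$ matrix $X$, put
$$\mathcal A(X)=\begin{pmatrix}0&-X^T\\X&0\end{pmatrix},\qquad O=e^{\mathcal A(X)},\qquad O^T(\Delta_k+z_k)O=\begin{pmatrix}A_k&L_k^T\\L_k&H_k\end{pmatrix},$$
$$\Psi(X,z)=\sum_k\pi_kL_kA_k^{-1}-\bar H^{-1}\bar L.$$
Then $\Psi(0,0)=0$. To first order, $L_k=z_k^{21}+\Omega_0X-X\Omega_k$. Hence $\mathcal J=D_X\Psi(0,0)$ multiplies row $i$ of $X$ on the right by $G(\lambda_i)$. For $\lambda\in[1/M,M]$,
$$G(\lambda)=\lambda^{-1}\sum_k\pi_k(\Omega_k-\lambda I)\Omega_k^{-1}(\Omega_k-\lambda I)\ge M^{-4}I.$$
So $\|G(\zeta)^{-1}\|\le C$ for complex $\zeta$ within distance $c$ of this interval. On a contour of bounded length at distance $c/2$ from the interval,
$$\mathcal J^{-1}Y=\frac1{2\pi\mathrm i}\oint(\zeta I-\Omega_0)^{-1}\,Y\,G(\zeta)^{-1}\,d\zeta.$$
Thus $\mathcal J^{-1}$ is bounded by $C$ in both the spectral and the Frobenius norm.

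For $\|X\|,\|z\|\le c$, the map $\Psi$ is built from blocks, products, exponentials and bounded inverses. In either norm $\|\cdot\|_\circ$, the product rule gives
$$\|D\Psi[b]\|_\circ\le C\|b\|_\circ,\qquad\|D^2\Psi[a,b]\|_\circ\le C\|a\|\,\|b\|_\circ.$$
Consequently $X\mapsto X-\mathcal J^{-1}\Psi(X,z)$ is a contraction of a fixed small spectral ball when $\|z\|<r$. Its fixed point $X(z)$ is holomorphic, is real for real $z$, and satisfies $\|X(z)\|\le C\|z\|$. A Neumann series bounds $DX=-(D_X\Psi)^{-1}D_z\Psi$ in both norms.

From now on, evaluate $O,A_k,L_k,H_k$ at $X=X(z)$, and define
$$F_k(z)=O\operatorname{diag}(A_k,\bar H)\,O^T.$$
The two stated bounds follow for $F$ and its inverse, and also for $O$, $A_k$ and $A_k^{-1}$.

**Step 2: the likelihood equations.** Let $z$ be real. Write $\hat h=F(z)$, and let $\hat P$ project onto the first $u$ columns of $O$. The residual $R=h+z-F(z)$ satisfies $\|R\|\le C\|z\|$ and
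$$O^TR_kO=\begin{pmatrix}0&L_k^T\\L_k&H_k-\bar H\end{pmatrix}.\tag{6}$$
Use the columns of $O$ as the basis. For any $X'$, and any block diagonal $W_k$ with a common lower block,
$$\sum_k\pi_k\operatorname{tr}\big\{R_k\big(W_k+[\mathcal A(X'),\hat\Phi_k]\big)\big\}=2\operatorname{tr}(X'^T\Psi)=0.\tag{7}$$
At $z=0$, the tuples multiplying $R$ here range over $\phi\mathcal T\phi$. Linearizing (7) shows that $z-DF(0)z$ is $V^{-1}$-orthogonal to $\mathcal T$. Since $DF(0)z\in\mathcal T$, we obtain $DF(0)=\Pi$.

**Step 3: global optimality.** Maximum likelihood minimizes $\ell(h')=\sum_k\pi_k\{\operatorname{tr}(S_k\Phi_k')-\log\det\Phi_k'\}$. For a given subspace, the unique minimizer is $\Delta_k'=P'S_kP'+Q'\bar SQ'$, whose eigenvalues lie in $[1/(2M),2M]$. It suffices to compare $\hat h$ with such points $h'$. Since $x-1-\log x\ge c(x-1)^2$ for bounded $x>0$,
$$\ell(h')-\ell(\hat h)\ge c|h'-\hat h|^2+\sum_k\pi_k\operatorname{tr}\{R_k(\Phi_k'-\hat\Phi_k)\}.\tag{8}$$
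For small $r$ we have $\delta(\hat h)\ge1/(2M)$, because $\|A_k-\Omega_k\|\le Cr$. Let $(\lambda_i',v_i')$ be the common eigenpairs of $h'$ in the range of $Q'$. As $\hat P$ commutes with $\hat\Delta_k$,
$$|h'-\hat h|^2\ge\sum_{i,k}\pi_k|(\hat\Delta_k-\lambda_i'I)\hat Pv_i'|^2\ge\delta(\hat h)^2|\hat PQ'|^2.$$
The rotation through the principal angles carries the range of $\hat P$ to that of $P'$. In our basis it is $O'=e^{\mathcal A(X')}$, with $\|X'\|\le\pi/2$ and $|X'|\le(\pi/2)|\hat PQ'|$. Therefore
$$\Phi_k'=O'(\hat\Phi_k+W_k)O'^T,\qquad|X'|+|W|\le C|h'-\hat h|,$$
with $W$ as in (7). Expanding the exponential shows that $\Phi_k'-\hat\Phi_k-W_k-[\mathcal A(X'),\hat\Phi_k]$ has nuclear norm at most $C(|X'|^2+|X'||W|)$. By (7), the last sum in (8) has modulus at most $Cr|h'-\hat h|^2$. For small $r$, the right side of (8) is positive unless $h'=\hat h$. ∎

We record three consequences of uniqueness, valid for sufficiently small $\|z\|$ and $\|h'-h\|$, with $h'\in\Theta(2M)$:
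$$X\{F(z)-h\}=X(z),\qquad X\{(P-Q)z(P-Q)\}=-X(z),\qquad\Pi_{h'}=DF(h'-h).\tag{9}$$
The first two follow by substitution in $\Psi=0$. The third follows by applying Proposition 3 at $h'$. The reflection in (9) preserves the Wishart law of $z$.

*Proof of Proposition 2.* The blocks of $(\Pi z)_k$ are $z_k^{11}$, $\bar z^{22}$ and $X^{[1]}\Omega_k-\Omega_0X^{[1]}$, where
$$\mathcal JX^{[1]}=\sum_k\pi_k(\Omega_0^{-1}z_k^{21}-z_k^{21}\Omega_k^{-1}).$$
The rows of $z_k^{21}$ are uncorrelated with each other and with the diagonal blocks, and row $i$ has covariance $\lambda_i\Omega_k/N_k$. Row $i$ of the right side therefore has covariance $G(\lambda_i)/N$. Hence the rows of $X^{[1]}$ are uncorrelated, with covariances $G(\lambda_i)^{-1}/N$. Adding the three block contributions to $N\operatorname{var}\langle B,\Pi z\rangle$ proves the formula. ∎

### A3. Proof of Theorem 1

For a function $g$ on $\mathbb H$, write $\mathsf Jg=\sum_lw_l\mathbb E\{g(S^{(\tau_l)}-h)\mid S\}$. The weights satisfy
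$$\sum_l|w_l|\le(3m)^m2^m/m!\le17^m.$$
Also $m\le8p$, because $\log N/\log(N/p)\le1+\log p\le p$. The next lemma shows that the large weights do not inflate the variance of polynomials.

**LEMMA 1:** *We have $\mathsf Jg=g(z)$ for affine $g$. If $g$ is a real homogeneous polynomial of degree $2\le j\le m$, then $\mathsf Jg$ has mean zero, is uncorrelated with $S$, and satisfies*
$$\mathbb E(\mathsf Jg)^2\le(C/N)^j\,\mathbb E|\nabla g(Z)|^2.$$

*Proof.* The affine case follows from $\sum_lw_l=1$ and $\mathbb E(S^{(\tau)}\mid S)=S$.

Keep $h$ fixed, and let the data have any positive definite mean $h'$, not necessarily satisfying (1). The cumulants of order $i$ of $S^{(\tau)}$ are proportional to $\tau^{i-1}$. So $\mathbb Eg(S^{(\tau)}-h)$ is a polynomial in $\tau$ of degree at most $m$, with constant term $g(h'-h)$. By Lagrange interpolation, $\mathsf Jg$ is unbiased for $g(h'-h)$.

Split $g$ into parts $g_{\mathbf j}$ of degree $j_k$ in group $k$. Each part is the diagonal of a multilinear form $T_{\mathbf j}$ that is symmetric within groups. Average this form over all choices of $j_k$ distinct variables $\xi_{ik}$ from each group, and sum over $\mathbf j$. The resulting U-statistic $\hat g$ is also unbiased for $g(h'-h)$. Since $S$ is complete and sufficient in the unrestricted model, $\mathsf Jg=\mathbb E(\hat g\mid S)$.

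Now take $h'=h$. The $\xi_{ik}$ are centered, so terms with different index sets are orthogonal. Thus $\hat g$, and hence $\mathsf Jg$, is orthogonal to constants and to $S$. The covariance operator of $\xi_{ik}$ is at most $2M^2$. Using $\binom ni\ge n^i/(e^ii!)$, we get
$$\mathbb E(\mathsf Jg)^2\le\mathbb E\hat g^2\le\sum_{\mathbf j}(2M^2)^j|T_{\mathbf j}|^2\prod_k\binom{N_k}{j_k}^{-1}\le(C/N)^j\sum_{\mathbf j}|T_{\mathbf j}|^2\prod_kj_k!.$$
Here $|T_{\mathbf j}|$ is the Hilbert–Schmidt norm. The monomials $Z^\alpha$ are orthogonal, with $\mathbb E|Z^\alpha|^2=\alpha!$. The last sum therefore equals
$$\mathbb E|g(Z)|^2=j^{-1}\mathbb E|\nabla g(Z)|^2.\tag{10}$$
This proves the lemma. ∎

**Step 1: truncation.** Let $\rho(z)=\hat h(h+z)-\sum_{j=0}^mF^{[j]}(z)$. Then $\|\rho(z)\|\le(C\|z\|)^{m+1}$. For $\|z\|\le r/2$ this follows by summing the tail of the series. For larger $z$ it follows from Cauchy's estimate and $\|\hat h(h+z)\|\le M+\|z\|$.

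For precision matrices, replace $F$ by its inverse throughout. The bound on $\rho$ then has the extra term $\|(h+z)^{-1}\|\,1(\|z\|>r/2)$. In both cases, Section A1 gives
$$\mathbb E|\mathsf J\rho|^2\le17^{2m}\{Cp(Cp/N)^{m+1}+Cp^3e^{-cN}\}\le Cp(p/N)^{m/2}+CN^{-3}\le CN^{-3},\tag{11}$$
once $c_0$ is small. With $f=\langle B,F\rangle$,
$$\langle B,\tilde h-h\rangle=\langle B,\Pi z\rangle+\sum_{j=2}^m\mathsf Jf^{[j]}+\langle B,\mathsf J\rho\rangle.\tag{12}$$
Lemma 1 and (11) prove (a). Lemma 1 and (4) give
$$\mathbb E(\mathsf Jf^{[j]})^2\le CN^{-1}|B|^2(Cp/N)^{j-1}.$$
By Minkowski's inequality, the sum in (12) has second moment at most $Cp|B|^2/N^2$.

**Step 2: contrasts.** Since $|B-QBQ|^2\le2|BP|^2$, it remains to treat contrasts with $B=QBQ$. Let $Y(z)$ be the $21$ block of $O$, so that $Y(0)=0$. The common block $\bar H$ cancels, leaving
$$f(z)=\sum_k\operatorname{tr}(B_k^{22}YA_kY^T).$$
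For precision matrices, $A_k^{-1}$ replaces $A_k$. Hence
$$Df(z)E=\sum_k\operatorname{tr}\{(B_k^{22}Y)^T\Lambda_k(z)E\},\qquad\Lambda_k(z)E=2DY[E]\,A_k+Y\,DA_k[E].\tag{13}$$
The linear maps $\Lambda_k(z)$ are holomorphic in $z$ and bounded for the Frobenius norm. Taking homogeneous parts gives
$$|\nabla f^{[j]}(z)|\le C^j\sum_{i=1}^{j-1}\|z\|^{j-1-i}\,|B^{22}Y^{[i]}(z)|.$$
Each entry of $B_k^{22}Y$ has gradient bounded by $C$ times the norm of the corresponding row of $B_k^{22}$. There are $u$ columns, so (10) and Cauchy's estimate give
$$\mathbb E|B^{22}Y^{[i]}(Z)|^2\le C^iu|B|^2p^{i-1}.$$
Cauchy–Schwarz and hypercontractivity now yield $\mathbb E|\nabla f^{[j]}(Z)|^2\le C^ju|B|^2p^{j-2}$. By Lemma 1, the sum in (12) has second moment at most $Cu|B|^2/N^2$.

**Step 3: parts (b) and (c).** For every $B$, the sum in (12) thus has second moment at most $Ce(B)/N$, and it is orthogonal to the linear term. By (11), all terms involving $\mathsf J\rho$ contribute $O(|B|^2/N^2)$ to the mean squared error. Since $e(B)\ge|B|^2/N$, this proves (b).

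The variable $\sqrt N\langle B,\Pi z\rangle/\sigma(B)$ is a sum of independent centered Gaussian quadratic forms, each of variance at most $M/N$. Hypercontractivity and the Berry–Esseen theorem bound its distance to the normal law by $CN^{-1/2}$. By Chebyshev's inequality, the remainder adds at most $t+Ce(B)/\{t^2\sigma^2(B)\}$ for any $t>0$. Take $t^3=e(B)/\sigma^2(B)$, which is at least $c/N$. This proves (c).

**Step 4: part (d).** The hypothesis forces $N\to\infty$. Put $\hat z=\hat h-h$. With probability tending to one, $\|\hat z\|\le C\|z\|$ and (9) applies. Then $\sigma_{\hat h}(B)=|V_{\hat h}^{1/2}\nabla f(\hat z)|$, so
$$|\sigma_{\hat h}(B)-\sigma_h(B)|\le C\|z\|\,|\nabla f(0)|+C|\nabla f(\hat z)-\nabla f(0)|.$$
By (4) this is at most $C\|z\||B|$. For contrasts, (9) and (13) improve the bound to $C\|z\||BP|+C|B^{22}Y(z)|$.

Fix a Lipschitz cutoff $\chi$, equal to one on $[0,r/4]$ and to zero on $[r/2,\infty)$. Each entry of $\chi(\|z\|)B_k^{22}Y(z)$ has mean zero, by the reflection in (9). Its Lipschitz constant is at most $C$ times the corresponding row norm. By (5), the variances of these entries sum to at most $Cu|B|^2/N$. In all cases, therefore, $\sigma_{\hat h}(B)-\sigma_h(B)=O_P\{e(B)^{1/2}\}$. ∎

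### A4. Proof of Theorem 2

We use the mixture method of Ingster and Suslina (2003). We seek a functional with zero efficient variance that changes quadratically in many directions.

**Step 1: separated groups.** There are groups $j,k$ and a subspace $\mathcal W_0\subseteq\mathcal S$, of dimension at least $cu$, spanned by eigenvectors of $\Delta_j-\Delta_k$ with eigenvalues at least $1/(2M)$.

To see this, note that some interval of length $1/M$ contains at least $cu$ eigenvalues of $\Omega_1$. Let $\lambda$ be its midpoint, and let $x$ be a unit vector in the corresponding spectral subspace. Then $|(\Omega_1-\lambda I)x|\le1/(2M)$. Since $\delta(h)\ge1/M$, some $k$ has $|(\Omega_k-\Omega_1)x|\ge1/(2M)$. Thus no such $x$ is orthogonal to all eigenvectors of the matrices $\Omega_k-\Omega_1$ whose eigenvalues have modulus at least $1/(2M)$. There are consequently at least $cu$ such eigenvectors. One group and one sign account for a fraction $1/(2K)$ of them.

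**Step 2: perturbations.** Let $v=v_1$ and $\lambda=\lambda_1$, and let $t>0$ be small.

If $u\ge p/2$, take $\mathcal W=\mathcal W_0$ and $\langle B,z\rangle=v^T(z_j-z_k)v$. For unit $\xi\in\mathcal W$, let $h_\xi=OhO^T$ with $O=\exp\{t(\xi v^T-v\xi^T)\}$. Then $B\perp\mathcal T$, and
$$\langle B,h_\xi-h\rangle=\sin^2t\ \xi^T(\Delta_j-\Delta_k)\xi\ge ct^2.$$

If $u<p/2$, take $\mathcal W=\mathcal S^\perp\cap v^\perp$. Choose a unit $y\in\mathcal W_0$ with $(\Delta_j-\Delta_k)y=\mu y$ and $\mu\ge1/(2M)$. The $u$ linear equations
$$(\Delta_j+\Delta_k-2\lambda I)\gamma+\theta\mu y=0$$
have a nonzero solution $(\gamma,\theta)\in\mathcal S\times\mathbb R$. Necessarily $\gamma\ne0$. Scaling to $|\gamma|=1$ gives $|\theta|\le C$. Put $y_\pm=\gamma\pm\theta y$ and $\langle B,z\rangle=v^Tz_jy_++v^Tz_ky_-$. Since $(\Delta_j-\lambda I)y_++(\Delta_k-\lambda I)y_-=0$, again $B\perp\mathcal T$. For unit $\xi\in\mathcal W$, let $h_\xi$ have components
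$$O\{\Delta_l+t(v\xi^T+\xi v^T)\}O^T,\qquad O=\exp\{t(\gamma\xi^T-\xi\gamma^T)\}.$$
Each component sends $v$ to $\lambda v+t(\xi\cos t+\gamma\sin t)$. Hence $\langle B,h_\xi-h\rangle=2t\sin t\ge ct^2$.

In both cases $\dim\mathcal W\ge cp$, $|B|\le C$ and $h_\xi\in\Theta(2M)$. Moreover, $h_\xi-h$ is $t$ times a bounded linear function of $\xi$, plus $O(t^2)$, in Frobenius norm. Since $\nabla f(0)=\Pi^*B=0$, (4) and (9) give $\sigma_h(B)=0$ and $\sigma^2_{h_\xi}(B)\le Ct^2$.

**Step 3: indistinguishability.** Let $s=\min(\dim\mathcal W,N)$ and $t^2=c_1\sqrt s/N$. For small $c_1$, we have $|h_\xi-h|\le N^{-1/4}$. Draw $\xi$ uniformly from $\{\pm s^{-1/2}\}^s$ in $s$ orthonormal directions of $\mathcal W$.

We may allow the estimator to see all the $x_{ik}$. Let $\mathcal L_\xi$ be the likelihood ratio of $h_\xi$ to $h$, and put $E_k(\xi)=\Phi_k^{1/2}(h_\xi-h)_k\Phi_k^{1/2}$. A Gaussian integral gives
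$$\mathbb E_h(\mathcal L_\xi\mathcal L_{\xi'})=\prod_k\det\{I-E_k(\xi)E_k(\xi')\}^{-N_k/2}.$$
Its logarithm is at most $\frac12\sum_kN_k\operatorname{tr}\{E_k(\xi)E_k(\xi')\}+CNt^4$. Separating the linear part of $E_k$ bounds this by
$$\xi^Tg_1(\xi')+\xi'^Tg_2(\xi)+Cc_1^2,\qquad|g_1|,|g_2|\le CNt^2=Cc_1\sqrt s.$$
Average over independent $\xi,\xi'$, using Cauchy–Schwarz and $\mathbb Ee^{2\xi^Tg}\le e^{2|g|^2/s}$. The likelihood ratio of the mixture then has second moment at most $e^{Cc_1^2}$. For small $c_1$, the total variation distance between the mixture and the law under $h$ is at most $1/2$.

Consider the test that thresholds $\langle B,\check h-h\rangle$ at half the separation $ct^2$. It errs with probability at least $1/4$ at $h$ or at some $h_\xi$. At that parameter, the excess risk is at least
$$cNt^4-Ct^2=(cc_1^2s-Cc_1\sqrt s)/N.$$
For large $p_0$ this is at least a constant times $s/N$, which proves the first assertion.

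When $h=h^*$, all the $h_\xi$ lie in $\Theta(M)$. This gives the global lower bound. The upper bound is attained by $\tilde h$ if $p\le c_0N$, and by $S$ otherwise. ∎

### A5. Proof of Theorem 3

Put $q=p-u$, $u_0=\min(u,q)\le2uq/p$ and $b=\mathbb E\hat h-h$. Note that $\kappa\ge p/(2N)$.

**Step 1: variance.** With the cutoff $\chi$ above, let $g(z)=\chi(\|z\|)\sum_{j\ge3}f^{[j]}(z)$. Then $\langle B,\hat h-h\rangle=f^{[1]}+f^{[2]}+g$, up to an error with second moment at most $C|B|^2e^{-cN}$. By (4),
$$|\nabla g|\le C|B|\{\|z\|^2+\sqrt p\,1(\|z\|>r/4)\}.$$
The first part of (5) gives $\operatorname{var}f^{[2]}\le C|B|^2p/N^2$ and $\operatorname{var}g\le C|B|^2p^2/N^3$. Since $\mathbb E\nabla f^{[2]}(z)=0$, we may replace $S_k$ by $z_k$ when applying the second part to $f^{[2]}$. This gives $|\operatorname{cov}(f^{[1]},f^{[2]})|\le C|B|^2p/N^2$. Cauchy–Schwarz handles the other covariances, so
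$$\big|N\operatorname{var}\langle B,\hat h\rangle-\sigma^2(B)\big|+N\operatorname{var}\langle B,\hat h-\Pi z\rangle\le C|B|^2p/N.\tag{14}$$

**Step 2: the quadratic bias.** The quadratic part of (6) is $-F_k^{[2]}+[(z-\Pi z)_k,\mathcal A(X^{[1]})]$. By (9), $X^{[1]}$ is a linear function of $\Pi z$, which is uncorrelated with $z-\Pi z$. The commutator thus has mean zero.

It follows from (6) that $\mathbb EF^{[2]}$ has zero $11$ blocks, and that its $22$ blocks average to zero. Its $21$ blocks vanish by reflection. Finally, the $22$ block of $F_k-\bar F$ is $Y(A_k-\bar A)Y^T$. The covariance of $X^{[1]}$ now gives
$$\mathbb EF_k^{[2]}=\frac1N\sum_i\operatorname{tr}\{(\Omega_k-\bar\Omega)G(\lambda_i)^{-1}\}\,v_iv_i^T.\tag{15}$$
Hence $|\mathbb EF^{[2]}|^2\le Cu^2q/N^2$. At $h^*$ this order is attained, because $\mathbb EF_1^{[2]}=2(1-\pi_1)uQ/(\pi_1N)$.

**Step 3: the higher-order bias.** Each of $F_k(z)-\bar S$ and $\Delta_k+(\Pi z)_k-\bar S$ has a zero $22$ block in a suitable basis, and so has rank at most $2u$. Replacing $\bar S$ by $S_k$ gives a zero $11$ block, and rank at most $2q$. This also holds for complex $z$, with $S=h+z$. Thus $F_k(z)-\Delta_k-(\Pi z)_k$ has rank at most $4u_0$ and bounded spectral norm. Cauchy's estimate gives
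$$|F^{[j]}(z)|\le C\sqrt{u_0}\,(\|z\|/r)^j,\qquad j\ge2.$$

Let $T$ be the symmetric trilinear form of $F^{[3]}$. Polarization gives $|T(a_1,a_2,a_3)|\le C\sqrt{u_0}\prod_i\|a_i\|$. By independence,
$$\mathbb EF^{[3]}(z)=\sum_kN_k^{-2}\,\mathbb ET(\xi_{1k},\xi_{1k},\xi_{1k}),$$
with the arguments placed in component $k$. Let $Z_1,Z_2$ be independent $p\times p$ matrices of independent real standard normals, and put $A^\sharp=\Delta_k^{1/2}(A+A^T)\Delta_k^{1/2}$. Then
$$\mathbb E\,\xi_{1k}^{\otimes3}=\mathbb E\{Z_1^\sharp\otimes Z_2^\sharp\otimes(Z_1Z_2)^\sharp\}.$$
Indeed, both sides give $8\operatorname{tr}(a_1\Delta_ka_2\Delta_ka_3\Delta_k)$ when paired with symmetric $a_1,a_2,a_3$. As $\mathbb E\|Z_1\|^2\|Z_2\|^2\le Cp^2$, we get $|\mathbb EF^{[3]}|\le C\sqrt{u_0}\,p^2/N^2$.

By (3), the terms of degree at least four on $\|z\|\le r/2$ obey the same bound, as does the remainder off this event. Therefore
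$$|b-\mathbb EF^{[2]}|^2\le Cuqp^3/N^4.\tag{16}$$
Together, (15) and (16) give $N|b|^2\le C\kappa$. With (14) and the normal approximation argument of Section A3, this proves (a).

**Step 4: proof of (c).** Let $h=h^*$, $\alpha=\pi_1$ and $\beta=1-\alpha$. Put $b_k=z_k^{21}$ and $E_k=z_k^{22}$. A subscript $*$ denotes the average over $k\ge2$ with weights $\pi_k/\beta$. Set
$$\epsilon=\|z\|,\qquad\eta=\max_k\|z_k^{11}\|+\max_{k\ge2}\|b_1^Tb_k\|.$$
Given the $E_k$, the columns of all the $b_k$ are independent centered normal vectors. Their covariance is $2(I+E_1)/N_1$ for $k=1$, and $(I+E_k)/N_k$ otherwise. The $u\times u$ Wishart and Gaussian norm bounds, the latter applied conditionally on $b_1$ and $E_k$, give $\mathbb E\eta^2\le Cu/N$.

Work on $\epsilon\le r/2$. Write $\doteq$ for equality up to $O(\epsilon^3+\epsilon\eta)$ in spectral norm. With $\mathcal A=\mathcal A(X)$,
$$O^TS_kO=S_k+[S_k,\mathcal A]+\tfrac12[[\Delta_k,\mathcal A],\mathcal A]+O(\epsilon^3).\tag{17}$$
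In particular $L_1\doteq b_1-X+E_1X$ and $L_*\doteq b_*+E_*X$. The equation $\Psi=0$ reads
$$\sum_k\pi_kL_k(I-A_k^{-1})=(I-\bar H^{-1})\bar L.$$
It first gives $L_1=O(\epsilon^2)$, so $X=b_1+O(\epsilon^2)$. Then (17) gives $A_1=2I+O(\eta+\epsilon^2)$, and $A_k=I+O(\eta+\epsilon^3)$ for $k\ge2$. Therefore
$$L_1=(2/\alpha)(I-\bar H^{-1})\bar L+O(\epsilon\eta+\epsilon^4).\tag{18}$$
The blocks of $O^T\Gamma$ are $I+O(\epsilon^2)$ and $-X+O(\epsilon^3)$. By (6) and (18),
$$\operatorname{tr}\{P(S_1-\hat\Delta_1)\}=-\frac4\alpha I_1+\beta I_2+O(u\epsilon^2\eta+u\epsilon^5),\tag{19}$$
where $I_1=\operatorname{tr}\{X^T(I-\bar H^{-1})\bar L\}$ and $I_2=\operatorname{tr}\{X^T(H_1-H_*)X\}$.

Equations (17) and (18) yield
$$\begin{aligned}
X&\doteq b_1+E_1b_1-(2\beta/\alpha)\bar Eb_*,\\
\bar L&\doteq\beta b_*+\beta E_*b_1+2\beta\bar Eb_*,\\
I-\bar H^{-1}&\doteq\bar E-\bar E^2-\alpha b_1b_1^T-\beta(b_*b_1^T+b_1b_*^T),\\
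H_1-H_*&\doteq E_1-E_*-b_1b_1^T+b_*b_1^T+b_1b_*^T.
\end{aligned}$$
Substitute these into $I_1$ and $I_2$, and keep the terms of degree at most four. The errors are absorbed in (19). Terms odd in $b_*$ have mean zero.

The table lists all remaining terms. The last column is the expected trace in units of $uq^2/N^2$, with additive error $O(u/p+\sqrt{p/N})$.

| Sum | Matrix | Coefficient | Expected trace |
|---|---|---|---|
| $I_1$ | $b_*^T\bar E^2b_*$ | $-2\beta^2/\alpha$ | $1/\beta$ |
| $I_1$ | $(b_1^Tb_*)^2$ | $-\beta^2$ | $0$ |
| $I_1$ | $b_1^Tb_1b_*^Tb_*$ | $-\beta^2$ | $2/(\alpha\beta)$ |
| $I_1$ | $b_1^T\bar EE_*b_1$ | $\beta$ | $2/\alpha$ |
| $I_2$ | $b_1^T(E_1-E_*)b_1$ | $1$ | $2/\alpha^2$ |
| $I_2$ | $b_1^T(E_1-E_*)E_1b_1$ | $2$ | $2/\alpha^2$ |
| $I_2$ | $(b_1^Tb_1)^2$ | $-1$ | $4/\alpha^2$ |

To obtain the last column, condition on the $E_k$ and use the normal laws above. Then use the independence of $E_1$ and $E_*$, together with
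$$\mathbb E\operatorname{tr}E_1^2=\frac{q(q+1)}{\alpha N},\qquad\mathbb E\operatorname{tr}E_*^2=\frac{q(q+1)}{\beta N}.$$
By (3), expected traces of cubic products of these matrices are $O\{q(p/N)^{3/2}\}$.

In these units, the leading terms of $\mathbb EI_1$ and $\mathbb EI_2$ are $-2\beta/\alpha$ and $2/\alpha^2$. The leading term of the expectation of (19) is thus $10\beta/\alpha^2$. Its error term contributes $O(\sqrt{uN}/p+\sqrt{p/N})$, and the event $\epsilon>r/2$ contributes $O(e^{-cN})$. Since $\mathbb ES_1=\Delta_1$, this proves (c).

**Step 5: proof of (b).** Take $h=h^*$ and a large constant $C_1$. If $u>C_1p^3/N^2$, then (15) dominates the error in (16), and $N|b|^2\ge cu^2q/N\ge c\kappa$.

Otherwise $u/p\le C_1c_0^2$ and $uN/p^2\le C_1c_0$. For small $c_0$, part (c) and $|P|=\sqrt u$ give $N|b|^2\ge cup^4/N^3\ge c\kappa$.

In either case, (14) yields $\mathcal E(\hat h,h^*)\ge c\kappa-Cp/N$. By Theorem 2, the supremum over $\Theta(M)$ is also at least $cp/N$. These two bounds imply that it is at least a constant times $\kappa$. Part (a) gives the matching upper bound. ∎

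### A6. Proof of Theorem 4

Let $\mathsf J$ now denote the weighted subsample average that defines $\tilde h_{\rm sub}$. All subsample sizes are at least $n_k/2$, so the tail assumption gives (3) for each subsample. The absolute weights sum to at most
$$\{(4m)^m2^m/m!\}^K\le(8e)^{Km}.$$
Hence (11) holds for small $c_0$.

Consider any finitely supported distributions of the observations. The expectation of a polynomial of degree at most $m$ in the subsample means is a polynomial of degree at most $m$ in each reciprocal sample size. Its constant term is the original polynomial evaluated at the population means. Thus $\mathsf Jg$ is unbiased for $g(h'-h)$, where $h'$ is the tuple of means.

The U-statistic $\hat g$ of Lemma 1, formed from the variables $D_{ik}-\Delta_k$, has the same expectation. Both statistics are symmetric within groups, so they are identical (Halmos, 1946). Indeed, the mean of their difference is a polynomial in the atom probabilities, homogeneous within each group, whose coefficients are positive multiples of the values of that difference.

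The variance calculation in Lemma 1 now applies with $n_k$ in place of $N_k$, and $M/d$ in place of $2M^2$. It gives the same bound, since $N_k=n_kd$. The proofs of parts (a) and (b) in Section A3 use only that lemma, (11), the boundedness of $N\operatorname{cov}(S)$, and estimates that do not involve the law of the data. They therefore apply unchanged. ∎
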